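# Sublinear Closeness Testing with Posterior Sampling Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many queries are needed to decide whether two unknown $d$-dimensional distributions are equal or $\epsilon$-far in total variation, when each can be sampled conditionally on a partial or noisy observation. For subcube conditioning on $\{0,1\}^d$, the best known bound is $\tilde O(d/\epsilon^2)$. We break this linear barrier with a tester using $\tilde O(d^{9/10}/\epsilon^{12/5})$ queries, and obtain the nearly optimal $\tilde O(\sqrt d/\epsilon^2)$ for marginally bounded distributions. For conditioning on Gaussian observations, we show that $\tilde\Theta(\sqrt d/\epsilon^2)$ queries are necessary and sufficient for arbitrary bounded distributions on $\mathbb R^d$, at any inverse-polynomial resolution. Our main tool is a search procedure that uses posterior samples to locate the phase transitions of an unknown posterior.

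## 1 Introduction

The closeness testing problem is to distinguish, for two unknown distributions $P$ and $Q$, between
$$P=Q\qquad\text{and}\qquad d_{\rm TV}(P,Q)\ge\epsilon .$$
When $P$ is known, it is called identity testing. On $\{0,1\}^d$, both problems require $2^{\Omega(d)}$ independent samples. However, the samplers and generative models one wishes to compare can often complete a corrupted input as well. The standard model of this access is due to [CRS15, BC18].

**Definition 1 (Subcube oracle).** Given values for a subset of the coordinates, a *subcube oracle* for $\pi$ on $\{0,1\}^d$ returns a sample from $\pi$ conditioned on those values. Its answer is arbitrary if they have probability zero.

With this oracle, uniformity can be tested in $\tilde O(\sqrt d/\epsilon^2)$ queries [CCKLW21]. For closeness, the best upper bound is $\tilde O(d/\epsilon^2)$ [AFL24], while product distributions give the lower bound $\Omega(d^{3/4}/\epsilon+\sqrt d/\epsilon^2)$ [CDKS17]. To our knowledge it has been open whether $o(d)$ queries suffice, even for identity testing against a general marginally bounded reference.

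The continuous counterpart replaces erasures by Gaussian noise.

**Definition 2 (Restricted Gaussian oracle, [STL20]).** Given $\lambda\in(0,\infty]$ and $v\in\mathbb R^d$, a *restricted Gaussian oracle* for $\pi$ returns a sample from the measure proportional to $\exp(-|x-v|^2/2\lambda)\,\pi(dx)$.

An ideal diffusion model implements Definition 2 by running its reverse process from an intermediate noise level. An ideal masked diffusion model implements Definition 1.

### 1.1 Our contribution

Our testers run in polynomial time and err with probability at most $1/3$. The notation $\tilde O$ hides polylogarithmic factors in the parameters of each statement.

**Theorem 1.** *Let $P,Q$ be arbitrary distributions supported in a ball of diameter $D$ in $\mathbb R^d$, and let $\sigma>0$. One can distinguish $P=Q$ from $d_{\rm TV}(P*\mathcal N(0,\sigma^2I),\,Q*\mathcal N(0,\sigma^2I))\ge\epsilon$ with $\frac{\sqrt d}{\epsilon^2}\,\mathrm{polylog}(d,\frac D\sigma,\frac1\epsilon)$ restricted Gaussian oracle queries.*

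No logconcavity, smoothness or isoperimetry is assumed. On $\{0,1\}^d$, rounding undoes noise of size $\sigma=1/(C\sqrt{\log(2d/\epsilon)})$ with probability $1-\epsilon/4$, so the theorem tests $d_{\rm TV}(P,Q)$ itself. For constant $\epsilon$, this is polynomially cheaper than any subcube tester can be.

**Theorem 2.** *Closeness of arbitrary distributions on $\{0,1\}^d$ can be tested with $\tilde O(d^{9/10}/\epsilon^{12/5})$ subcube queries.*

Up to logarithms, this improves on [AFL24] whenever $\epsilon\gg d^{-1/4}$. We do not determine the optimal exponent in this setting, which now lies in $[3/4,9/10]$. We do determine it for a well-studied class.

Call $\pi$ *$b$-marginally bounded* if every one-coordinate marginal, under every subcube conditioning of positive probability, lies in $\{0,1\}\cup[b,1-b]$. Examples with constant $b$ include uniform distributions on linear codes, and bounded-degree Ising models with bounded parameters, including at low temperature.

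**Theorem 3.** *$\tilde O(\sqrt d/(b\epsilon^2))$ subcube queries suffice to test (i) closeness of two $b$-marginally bounded distributions, and (ii) identity of an arbitrary $Q$ to a $b$-marginally bounded $P$ whose support can be recognized.*

**Theorem 4.** *For $\epsilon$ below a universal constant, $\Omega(\sqrt d/\epsilon^2)$ queries are necessary in Theorem 1 (with $D=\sqrt d$, $\sigma\le1$) and in Theorem 3 (with $b=1/4$).*

### 1.2 Technical overview

**Reduction to posterior means.** Draw $X$ from one of the two distributions, reveal it gradually through a noisy channel, and ask both oracles to resample it from the current observation. If $P$ and $Q$ are far, the squared difference of their posterior means integrates over time to $\Omega(\epsilon^2)$. At a given time, a mean difference $\Delta$ can be detected with about $\|\Sigma\|_F/|\Delta|^2$ samples, where $\Sigma$ is the posterior covariance.

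**Sharp thresholds.** The difficulty is choosing the times. As an illustration, let $P$ and $Q$ be two weightings of one good error-correcting code. Before the decoding threshold both posterior means are uninformative, and after it both equal $X$. The useful window may be a $1/d$ fraction of all times, so guessing it costs $d$ queries. We would like to choose times with density proportional to $\|\Sigma\|_F$, which is unknown.

**Large covariance forces lasting progress.** If $\|\Sigma\|_F$ is large, applying $\Sigma$ to the next few observations gives a much better estimate of $X$. Moreover, the time-averaged posterior mean does almost as well as any earlier estimate, with high probability. Large covariance is therefore followed, sufficiently often, by a drop in estimation error that is never undone.

**Finding the drops.** A lasting drop remains visible at all coarser time scales, so bisection can find it. The tester knows $X$ and can estimate the error from posterior samples. We bound the noise in this estimate by the neighboring drops, and show that each scale has only $O(\sqrt d)$ significant drops.

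**Rare coordinates.** Under erasures, Euclidean distance undercounts nearly constant coordinates. When their contribution is large, the search still finds it. When it is small, it must be spread over many times, and a reweighted test at random times finds it.

### 1.3 Related work

Conditional sampling was introduced in [CFGM13, CRS15], and [BC18] gave polynomial subcube testers for identity and closeness. Bounds nearly linear in $d$ are known for identity [BCŠV23] and closeness [AFL24]. Other approaches to high-dimensional testing assume a Bayesian network structure [CDKS17, CPSY26] or weaken the distance [BDF26].

The closest work in technique is [CCKLW21], which reduces uniformity testing to mean testing under random restrictions. The uniform distribution has no thresholds, so no search is needed there.

Adding Gaussian noise and resampling with Definition 2 is the alternating step of [STL20, LST21]. Our observation processes are standard localization schemes [Eld13, CE22]. We also use an inner-product two-sample statistic [CQ10], Levin's allocation of sample sizes [Lev85], reweighting of rare coordinates [CDVV14, CDKS17], and a weighted form of the pinning lemma [Mon08, RT12]. The lower bound combines Ingster's mixture method with simulation by randomized response [KOV15].

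### 1.4 Roadmap

Section 3 gives the algorithms and derives Theorems 1–3 from six propositions. These are proved in Appendices A–C. Appendix D proves Theorem 4.

## 2 Preliminaries

**General notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for universal constants.

**Observation processes.** A point $X$ lies in a closed convex set $K$ of diameter $D$. We observe it at all times $t\ge0$ in one of two ways.

- *Gaussian model.* We see $Y_t=tX+B_t$, where $B$ is a Brownian motion. Here $K$ is the given ball, and we set $T=\sigma^{-2}$.
- *Erasure model.* Each coordinate has an independent rate-one Poisson clock $N^i$, and we see $X_i$ whenever $N^i$ rings. Here $K=[0,1]^d$, and we set $T=\log(2d)$.

Let $\mathcal F_t$ be the observation filtration. For a prior $\pi$, let $\pi_t$ be the posterior, with mean $m^\pi_t$ and covariance $\Sigma^\pi_t$. On observations impossible under $\pi$, fix $\pi_t$ arbitrarily. One oracle query samples from $\pi_t$; in the Gaussian model it is the query $(1/t,Y_t/t)$.

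**Parameters.** Given a target $\gamma\in(0,\epsilon^2]$, put $\Pi=2+d+TD^2+1/\gamma$ and $\Lambda=\lceil C_0\log\Pi\rceil$, where $C_0$ is large compared with all other constants. A probability is *negligible* if it is at most $e^{-\Lambda}(\Lambda\Pi)^{C}$.

**Cells.** Let $J=\lceil\log_2(1+TD^2)\rceil$. For $0\le j\le J$, put $\ell_j=T2^{-j}$ and $\eta_j=32\Lambda/\ell_j$. The *cells* of level $j$ are $I_{j,k}=[k\ell_j,(k+1)\ell_j)$ for $k\ge0$. For $c\in K$, define
$$\bar m^\pi_{j,k}=\frac1{\ell_j}\int_{I_{j,k}}m^\pi_u\,du,\qquad \Theta^\pi_{j,k}(c)=\frac1{\ell_j}\int_{I_{j,k}}|m^\pi_u-c|^2du,\qquad e(c)=|X-c|^2 .$$
We omit $\pi$ and $j$ when they are fixed. The cell $I_{j,k}$ is *$H$-loud for $\pi$* if $k=0$ or
$$\Theta^\pi_{j,k+2}(\bar m^\pi_{j,k-1})\ge H/\ell_j .$$
Loudness is determined by the observations up to time $(k+3)\ell_j$.

## 3 Algorithm

Our testers repeat the following *experiment*: choose $\pi\in\{P,Q\}$ by a fair coin, draw $X\sim\pi$, and simulate the observations of $X$. Thus $X$ has law $M=(P+Q)/2$. Probabilities refer to this experiment unless stated otherwise.

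### 3.1 Reduction to mean testing

Let $\theta_t=\Pr(\text{the coin chose }P\mid\mathcal F_t)$. Let $Z_t=x-x'$ for independent $x\sim P_t$ and $x'\sim Q_t$. Its mean and second moment matrix are
$$\Delta_t=m^P_t-m^Q_t,\qquad S_t=\Sigma^P_t+\Sigma^Q_t+\Delta_t\Delta_t^\top .$$
Let $\rho_t$ be the rate of predictable quadratic variation of the martingale $\theta_t$. With the convention $0/0=0$, put
$$\psi_t=\min\{\rho_t,\ \theta_t(1-\theta_t)|\Delta_t|^2\},\qquad \chi_t=\sum_i\frac{\Delta_{t,i}^2}{S_{t,ii}} .$$

**Proposition 1.** *In the far case of each theorem, $\mathbb E\int_0^T\rho_t\,dt\ge\epsilon^2/16$. In the Gaussian model $\psi_t=\rho_t$. In the erasure model $\rho_t\le\theta_t(1-\theta_t)\chi_t$.*

> **Algorithm 1: `Mean-Test`$(Z,s)$**
> 1. Repeat $13\Lambda$ times: average two independent batches of $s$ draws of $Z$, and compute the inner product of the two averages.
> 2. Reject if at least 70% of these inner products are positive.

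**Proposition 2.** *Let $\kappa(Z)=|\mathbb EZ|^2/\|\mathbb EZZ^\top\|_F\in[0,1]$. If $Z$ is symmetric, `Mean-Test` rejects with probability at most $e^{-\Lambda}$. If $s\ge25/\kappa(Z)$, it rejects with probability at least $1-e^{-\Lambda}$.*

### 3.2 Locating large covariance

Our main structural result bounds the posterior covariance by the probability of imminent movement of the mean.

**Proposition 3.** *Let $X\sim\pi$ for any prior $\pi$ in either model, and let $H\ge100\Lambda$. Let $p_j(t)$ be the probability, given $\mathcal F_t$, that the level-$j$ cell containing $t$ is $H$-loud for $\pi$. For every $t\ge0$ and $0\le j_0\le J$, almost surely,*
$$\|\Sigma^\pi_t\|_F\le CH\Big(\frac1{\ell_{j_0}}+\sum_{j=j_0}^J\frac{p_j(t)}{\ell_j}\Big).$$

It therefore suffices to find the loud cells. A *draw from a cell* is a sample from $\pi_u$ at a fresh uniform time $u$ in that cell. Let $\hat e_{j,k}=\langle X-x,X-x'\rangle$ for two independent draws $x,x'$ from $I_{j,k}$.

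> **Algorithm 2: `Search`**
>
> For $j=0,\dots,J$:
> 1. Flag $I_{j,0}$ and $I_{j,1}$.
> 2. Examine each $I_{j,k}$, $k\ge2$, contained in a selected cell of level $j-1$. To do so, compute $\Lambda^6$ independent copies of $R_k=\hat e_{j,k}-\hat e_{j,k+1}+2\eta_j$. Flag the cell if any copy is at least $\Lambda^8/\ell_j$.
> 3. Select each $I_{j,k}$, $k<2^j+2\Lambda$, whose index is within $3\Lambda$ of a flagged index of level $j$.

**Proposition 4.** *`Search` selects $O(\Lambda^2\sqrt d)$ cells and makes $O(\Lambda^8\sqrt d)$ queries in expectation. Except with negligible probability, it selects every cell in $[0,T)$ that is $\Lambda^9$-loud for $M$.*

The conclusion concerns the mixture $M$, although `Search` only queries the distribution chosen by the coin.

> **Algorithm 3: `Adaptive-Test`$(\gamma)$**
>
> Repeat $\lceil\Lambda^{11}/\gamma\rceil$ times:
> 1. Run the experiment and `Search`.
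> 2. For each selected cell in $[0,T)$, draw a uniform time $t$ in it, and $s\in\{1,2,4,\dots,2^\Lambda\}$ with $\Pr(s\ge2^i)=2^{-i}$. Reject if `Mean-Test`$(Z_t,s)$ rejects.

**Proposition 5.** *`Adaptive-Test` makes $O(\Lambda^{19}\sqrt d/\gamma)$ queries in expectation. If $P=Q$, it rejects with negligible probability. If $\mathbb E\int_0^T\psi_t\,dt\ge\gamma$, it rejects with probability at least $0.9$.*

### 3.3 Handling rare coordinates

This step is needed only for Theorem 2. Put $L=d^{3/5}\epsilon^{2/5}$.

> **Algorithm 4: `Rare-Test`**
>
> For each power of two $u\in[\epsilon^2/(32T),L]$, set $s=\lceil\Lambda(1+(d/u)^{3/4}\epsilon^{-1/2})\rceil$, and repeat $\lceil\Lambda^3u/\epsilon^2\rceil$ times:
> 1. Run the experiment, and draw $t$ uniformly from $[0,T)$.
> 2. Let $\hat S_{ii}$ be the average of $Z_{t,i}^2$ over $Cs\Lambda$ draws. Set $\hat W=\mathrm{diag}\big(1/(\hat S_{ii}+1/s)\big)$.
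> 3. Reject if `Mean-Test`$(\hat W^{1/2}Z_t,s)$ rejects.

**Proposition 6.** *In the erasure model, `Rare-Test` makes $\tilde O(d^{9/10}/\epsilon^{12/5})$ queries. If $P=Q$, it rejects with negligible probability. If $\mathbb E\int_0^T\rho_t\mathbf 1\{\chi_t<L\}\,dt\ge\epsilon^2/32$, it rejects with probability at least $0.9$.*

### 3.4 Putting it all together: Proofs of Theorems 1–3

We accept unless a subroutine rejects. Stopping at ten times the expected query bound makes that bound worst-case, and adds at most $0.1$ to the error. It remains to check rejection in the far case.

**Theorem 1.** Apply Propositions 1 and 5 with $\gamma=\epsilon^2/16$.

In the erasure model, write $p_i,q_i$ for the marginals of $P_t,Q_t$. Then
$$S_{t,ii}=p_i(1-q_i)+q_i(1-p_i)\ge|\Delta_{t,i}|. \tag{1}$$

**Theorem 2.** Run `Rare-Test` and `Adaptive-Test`, with $\gamma=L\epsilon^2/(32d)$. Both cost $\tilde O(d^{9/10}/\epsilon^{12/5})$ queries. By (1), $\chi_t\le\sqrt d\,|\Delta_t|$. Hence $\chi_t\ge L$ implies $\chi_t\le d|\Delta_t|^2/L$, and so $\psi_t\ge L\rho_t/d$. By Proposition 1, one of the regions $\{\chi_t\ge L\}$ and $\{\chi_t<L\}$ contributes at least $\epsilon^2/32$ to $\mathbb E\int_0^T\rho_t\,dt$. Proposition 5 covers the first case and Proposition 6 the second.

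**Theorem 3.** Take $\gamma=b\epsilon^2/32$. By (1), $S_{t,ii}\ge b$ whenever $p_i$ or $q_i$ lies in $[b,1-b]$. In case (i), every coordinate with $\Delta_{t,i}\ne0$ therefore has $S_{t,ii}\ge b$. So $\psi_t\ge b\rho_t$, and Proposition 5 applies.

In case (ii), we instead have
$$\rho_t\le\frac{\psi_t}b+\theta_t(1-\theta_t)\sum_{i:\,p_i\in\{0,1\}}|\Delta_{t,i}| .$$
Under $Q$, while $\theta_t>0$, the last sum is the rate at which the observations become impossible under $P$. This happens at most once, and only if $X\notin\mathrm{supp}\,P$. So the last term has expected integral at most $\frac12Q(X\notin\mathrm{supp}\,P)$. If $Q(X\notin\mathrm{supp}\,P)\ge\epsilon^2/16$, checking $O(\epsilon^{-2})$ samples against the support detects it. Otherwise Proposition 5 applies. ∎

**Remark 1.** We have not optimized logarithmic factors. By coupling, a tester making $q$ queries tolerates oracles with total variation error $1/(100q)$ per query.

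## Appendix A: Deferred proofs from Section 3

### A.1 Technical facts

**Fact 1.** *If a square-integrable martingale $U$ starts at zero and has jumps of size at most one, then $|U_t|\le\langle U\rangle_t/8+8\Lambda$ with probability at least $1-2e^{-\Lambda}$.*

This is Markov's inequality for the supermartingales $\exp(\pm U/8-\langle U\rangle/64)$.

**Fact 2.** *Let $a_i,b_i\in[0,1]$ be finite adapted sequences with the same conditional means $\mu_i$ given the past. Then $\sum a_i\le4\sum b_i+5\Lambda$ with probability at least $1-2e^{-\Lambda}$.*

Here one uses the supermartingales $\exp\sum(a_i-2\mu_i)$ and $\exp\sum(\mu_i/2-b_i)$.

### A.2 Deferred proofs from Section 3.1

*Proof of Proposition 1.* Let $\delta$ be the total variation distance between the laws, under $P$ and $Q$, of the observations up to time $T$. Then
$$\mathbb E\int_0^T\rho_t\,dt=\mathbb E(\theta_T-\tfrac12)^2\ge\big(\mathbb E|\theta_T-\tfrac12|\big)^2=\delta^2/4 .$$
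In the Gaussian model, considering $Y_T/T$ gives $\delta\ge\epsilon$. In the erasure model, all clocks ring by time $T$ with probability at least $1/2$, independently of $X$. So $\delta\ge\epsilon/2$.

The posterior covariance between the coin and $X$ is $\theta_t(1-\theta_t)\Delta_t$. In the Gaussian model, $W_t=Y_t-\int_0^tm^M_u\,du$ is an $\mathcal F_t$-Brownian motion, and the standard filtering equation is $d\theta_t=\theta_t(1-\theta_t)\langle\Delta_t,dW_t\rangle$. Thus $\rho_t=\theta_t^2(1-\theta_t)^2|\Delta_t|^2=\psi_t$.

In the erasure model, observing bit $i$ changes $\theta_t$ by an amount with variance $\theta_t^2(1-\theta_t)^2\Delta_{t,i}^2/\Sigma^M_{t,ii}$. Sum over $i$, and use
$$\Sigma^M_t=\theta_t\Sigma^P_t+(1-\theta_t)\Sigma^Q_t+\theta_t(1-\theta_t)\Delta_t\Delta_t^\top\succeq\theta_t(1-\theta_t)S_t, \tag{2}$$
which holds in both models. ∎

*Proof of Proposition 2.* If $Z$ is symmetric, each inner product is positive with probability at most $1/2$. In general, let $\Delta=\mathbb EZ$, $V=\mathrm{Cov}(Z)$ and $\kappa=\kappa(Z)$. The inner product has mean $|\Delta|^2$ and variance
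$$\frac{2\Delta^\top V\Delta}s+\frac{\|V\|_F^2}{s^2}\le|\Delta|^4\Big(\frac2{\kappa s}+\frac1{(\kappa s)^2}\Big).$$
If $\kappa s\ge25$, it is positive with probability at least $0.9$ by Chebyshev's inequality. Hoeffding's inequality finishes both cases. ∎

### A.3 Proof of Proposition 5

The query bound follows from Proposition 4 and $\mathbb Es\le\Lambda+1$. If $P=Q$, every $Z_t$ is symmetric, so a union bound controls false rejections.

For the far case, consider one repetition. Let $H=\Lambda^9$, and let "loud" mean $H$-loud for $M$. Put $\kappa_t=\kappa(Z_t)$ and $w_t=\sum_jp_j(t)/\ell_j$. Since $p_0(t)=1$ for $t<T$, (2) and Proposition 3 give
$$\psi_t\le\kappa_t\|\Sigma^M_t\|_F\le C_1H\kappa_tw_t$$
for a universal $C_1$. Times with $\kappa_t<25\cdot2^{-\Lambda}$ contribute at most $25\cdot2^{-\Lambda}TD^2\le\gamma/2$ to $\int_0^T\psi_t\,dt$. Define
$$a_t=\frac{\psi_t\,\mathbf 1\{\kappa_t\ge25\cdot2^{-\Lambda}\}}{100\,C_1Hw_t}\le\frac{\kappa_t}{100}.$$
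When $a_t>0$, we have $\Pr(s\ge25/\kappa_t)\ge\kappa_t/50$. So the test at time $t$ rejects with probability at least $a_t$.

Imagine that every cell in $[0,T)$ is tested, whether selected or not. Thin the rejections with independent coins so that a rejection at time $t$ occurs and is retained with probability exactly $a_t$. Let $b_I$ indicate that cell $I$ is loud and has a retained rejection. For a level-$j$ cell $I$ starting at or after time $t'$,
$$\mathbb E[b_I\mid\mathcal F_{t'}]=\mathbb E\Big[\int_I\frac{p_j(t)a_t}{\ell_j}\,dt\;\Big|\;\mathcal F_{t'}\Big]. \tag{3}$$
Summing over all cells gives $\sum_I\mathbb Eb_I=\mathbb E\int_0^Tw_ta_t\,dt=\Omega(\gamma/H)$. Hence there are a level and a residue class of indices modulo 3 for which the sum $\Xi$ of the $b_I$ satisfies $\mathbb E\Xi=\Omega(\gamma/\Lambda^{10})$.

Within this class, $b_I$ depends only on its own test randomness and on the observations up to the start $t'$ of the next cell in the class. By (3), the later terms have conditional expected sum at most
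$$\mathbb E\Big[\int_{t'}^\infty\rho_t\,dt\;\Big|\;\mathcal F_{t'}\Big]\le1,$$
because $\theta$ is a martingale in $[0,1]$. Thus $\mathbb E\Xi^2\le3\,\mathbb E\Xi$, and $\Pr(\Xi>0)\ge\mathbb E\Xi/3$.

By Proposition 4, all loud cells are actually tested except with negligible probability. One repetition therefore rejects with probability $\Omega(\gamma/\Lambda^{10})$, and $\Lambda^{11}/\gamma$ repetitions suffice. ∎

### A.4 Proof of Proposition 6

**Lemma 1 (Weighted pinning).** *In the erasure model with $X\sim\pi$, let $\tau>0$, $v_i=\Sigma^\pi_{t,ii}$ and*
$$N_\pi(t)^2=\sum_{i,j}\frac{(\Sigma^\pi_{t,ij})^2}{(v_i+\tau)(v_j+\tau)} .$$
*Then $N_\pi(t)\le d$ and $\mathbb E\int_0^TN_\pi(t)^2dt\le d\log(1+1/\tau)$.*

*Proof.* Each summand is at most one, which gives the first claim. Observing a bit $j$ with $v_j>0$ reduces $v_i$ by $(\Sigma^\pi_{t,ij})^2/v_j$ in expectation. By concavity, the potential $\sum_i\log(v_i+\tau)$ has drift at most $-N_\pi(t)^2$. Its range has length at most $d\log(1+1/\tau)$. ∎

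*Proof of Proposition 6.* The cost is $\tilde O\big((L+d^{3/4}L^{1/4}\epsilon^{-1/2})/\epsilon^2\big)$, which is the stated bound. If $P=Q$, then $\hat W^{1/2}Z_t$ is symmetric given $\hat W$, so false rejections are negligible.

For the far case, define a measure on times and observations by
$$\mu(A)=\mathbb E\int_0^T\theta_t(1-\theta_t)\mathbf 1_A\,dt .$$
By hypothesis and Proposition 1, $\int_{\chi<L}\chi\,d\mu\ge\epsilon^2/32$. The region $\chi<\epsilon^2/(16T)$ contributes at most half of $\epsilon^2/32$. So one of the values $u$ used by the algorithm has
$$\beta:=\mu(u\le\chi<2u)=\Omega\big(\epsilon^2/(\Lambda u)\big).$$

Fix this $u$ and its $s$, and put $\tau=1/s$ and $N=N_P+N_Q$. Weighting the experiment by $\theta_t$ gives half the observation law under $P$, and similarly for $Q$. Lemma 1 thus gives $\int N^2d\mu\le2d\Lambda$. By Markov's inequality, there is a set of measure at least $\beta/2$ on which
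$$\chi\ge u,\qquad N\le C\Lambda\sqrt{du}/\epsilon .$$
Each repetition lands in this set with probability at least $\beta/(2T)$. So some repetition does, with probability at least $0.99$.

Consider that repetition, and drop the subscript $t$. Let $W=\mathrm{diag}(1/(S_{ii}+\tau))$ and $\chi^\tau=\Delta^\top W\Delta$. Split the coordinates according to whether $S_{ii}\ge\tau$. Using (1) and Cauchy–Schwarz on those with $S_{ii}<\tau$, we get
$$\chi\le2\chi^\tau+\sqrt{2d\tau\chi^\tau},\qquad\text{so}\qquad\chi^\tau\ge\min\Big\{\frac u4,\frac{u^2s}{8d}\Big\}.$$
Also $\|W^{1/2}SW^{1/2}\|_F\le N+\chi^\tau$. Put $y=\sqrt{dN}/u$, so that $y\le Cs/\sqrt\Lambda$ by the choice of $s$. Since $N\le2d$,
$$\frac1{\kappa(W^{1/2}Z)}\le1+\frac{4N}u+\frac{8dN}{u^2s}\le1+6y+\frac{8y^2}s\le\frac s{100}.$$
By Bernstein's inequality, $\hat W_{ii}/W_{ii}\in[\frac12,2]$ for all $i$, except with negligible probability. Replacing $W$ by $\hat W$ then changes $\kappa$ by a factor of at most four, and Proposition 2 applies. ∎

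## Appendix B: Search ingredients

We prove Proposition 4, using Proposition 3 and the next two lemmas. All three are proved in Appendix C. In both lemmas $X\sim\pi$ for an arbitrary prior $\pi$, the level is fixed, and probabilities are conditional on $\mathcal F_{k\ell}$.

**Lemma 2 (Progress is lasting).** *Let $c\in K$ be $\mathcal F_{k\ell}$-measurable. With probability at least $1-4e^{-\Lambda}$,*
$$\tfrac12\Theta_k(c)-\eta\;\le\;e(c)-e(\bar m_k)\;\le\;\tfrac52\Theta_k(c)+\eta .$$

**Lemma 3 (Predictable error forces movement).** *Let $c\in K$ and $A\succeq0$ be $\mathcal F_{k\ell}$-measurable, with $\|A\|_F\le1$. With probability at least $1-(4\Lambda+5)e^{-\Lambda}$,*
$$(X-c)^\top A(X-c)\le5\,\Theta_{k+1}(c)+400\Lambda/\ell .$$

For the rest of this appendix, $\pi$ is the prior chosen by the coin. Only cells with index at most $2^j+5\Lambda$ occur. Each of the estimates below is used at most $(\Lambda\Pi)^C$ times, so they all hold outside an event of negligible probability. We call the remaining realizations of $X$ and its observations *good*. In particular, on good realizations Lemma 2 holds for the priors $\pi$ and $M$, with $c$ equal to any earlier cell average of $m^P$, $m^Q$ or $m^M$.

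At a fixed level, define
$$g_k=e(\bar m^\pi_k)-e(\bar m^\pi_{k+1})+2\eta,\qquad g^*_k=\max_{|k'-k|\le2}g_{k'} .$$
Lemma 2 gives $g_k\ge\eta$.

### B.1 Noise of the drop estimates

**Lemma 4.** *Conditionally on a good realization, $\mathbb ER_k=g_k$ and $\mathbb ER_k^2\le C\Lambda^4(g^*_k)^2$ for $k\ge2$.*

*Proof.* Put $G=g_{k-2}+\dots+g_{k+1}$ and $c=\bar m_{k-2}$. Lemma 2 gives
$$\Theta_{k'}(c)\le2G\quad(k-1\le k'\le k+2),\qquad \Theta_{k+2}(\bar m_k)\le2G . \tag{4}$$

We first bound the average posterior covariance over $I_{j,k}$. Fix a level $j'\ge j$, and let $n$ count its cells inside $I_{j,k}$ that are $100\Lambda$-loud for $\pi$. By Jensen's inequality,
$$\Theta_{j',i+2}(\bar m_{j',i-1})\le2\Theta_{j',i+2}(c)+2\Theta_{j',i-1}(c).$$
Summing over the loud cells and using (4) gives $100\Lambda n\le32\ell_jG$.

For each level-$j'$ cell $I'\subseteq I_{j,k}$, compare its loudness indicator with $\ell_{j'}^{-1}\int_{I'}p_{j'}(t)\,dt$. They have the same conditional mean at the start of $I'$, and both are determined three cells later. Fact 2, applied to each residue class modulo 3, yields
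$$\int_{I_{j,k}}\frac{p_{j'}(t)}{\ell_{j'}}\,dt\le4n+15\Lambda\le C\ell_jG,$$
where we used $\ell_jG\ge\Lambda$. Now integrate Proposition 3, with $H=100\Lambda$ and $j_0=j$. There are at most $\Lambda$ levels, so
$$\frac1{\ell_j}\int_{I_{j,k}}\|\Sigma_t\|_F\,dt\le C\Lambda^2G .$$

A draw from $I_{j,k}$ has mean $\bar m_k$. Its covariance $V$ is the average of $\Sigma_t$ plus a positive semidefinite matrix of trace $\Theta_k(\bar m_k)\le2G$. Hence $\|V\|_F\le C\Lambda^2G$.

Let $z=X-\bar m_k$. Apply Lemma 3 at the start of cell $k+1$, with $A=V/\|V\|_F$ if $V\neq0$. Together with (4), it gives $z^\top Vz\le CG\|V\|_F$. The estimate $\hat e_k$ has mean $e(\bar m_k)$ and variance
$$\|V\|_F^2+2z^\top Vz\le C\Lambda^4G^2 .$$
Apply this bound at $k$ and at $k+1$. ∎

### B.2 Complexity of `Search`

**Lemma 5.** *On a good realization, each level has $O(\sqrt d)$ indices with $g_k>4\eta$.*

*Proof.* At any time $t>0$ there is an observable $c\in K$ with $e(c)\le C\Lambda d/t$, except with negligible probability. In the Gaussian model, project $Y_t/t$ onto $K$. In the erasure model, any $c$ works if $t\le\Lambda$. If $t>\Lambda$, all coordinates have been seen except with probability $de^{-\Lambda}$.

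Take $t=\lceil\sqrt d\rceil\ell$. By Lemma 2, $e(\bar m_k)=O(\sqrt d\,\eta)$ for all $k\ge\lceil\sqrt d\rceil$. At an index with $g_k>4\eta$, the error falls by more than $2\eta$. By Lemma 2, it has risen by at most $\eta$ when the next such index is reached. Since the error is nonnegative, this happens $O(\sqrt d)$ times. ∎

If $g^*_k\le4\eta$, Lemma 4 and Markov's inequality show that an examined cell is flagged with probability at most $\Lambda^6\cdot C\Lambda^6/\Lambda^{16}=C\Lambda^{-4}$. By Lemma 5, there are only $O(\sqrt d)$ other indices.

Let $n_j$ be the expected number of selected cells at level $j$, given a good realization. Each selected cell has two children, so
$$n_j\le(6\Lambda+1)\big(C\sqrt d+C\Lambda^{-4}n_{j-1}\big),\qquad n_{-1}=0.$$
Hence $n_j=O(\Lambda\sqrt d)$. Other realizations contribute negligibly, because the number of cells is bounded. Summing over levels proves both complexity bounds in Proposition 4.

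### B.3 Correctness of `Search`

Call an index $k\ge2$ a *peak* if $g_k\ge2\Lambda^8/\ell$ and $g^*_k\le4g_k$. By Lemma 4 and the Paley–Zygmund inequality, each copy of $R_k$ at a peak reaches the threshold with probability $\Omega(\Lambda^{-4})$. So every examined peak is flagged, except with negligible probability.

Let $I_{j,k}\subseteq[0,T)$ be $\Lambda^9$-loud for $M$. We show by induction on $i\le j$ that the index $a$ of its level-$i$ ancestor is within $2\Lambda$ of a flagged index. This is immediate if $a\le2\Lambda$, which includes $i=0$.

Suppose $a>2\Lambda$. Three applications of Lemma 2, the first two for $M$ and the last for $\pi$, give
$$\begin{aligned}
e(\bar m^\pi_{i,a-2})&\ge e(\bar m^M_{j,k-1})-\eta_j,\\
e(\bar m^M_{j,k-1})&\ge e(\bar m^M_{j,k+2})+\Lambda^9/(2\ell_j)-\eta_j,\\
e(\bar m^M_{j,k+2})&\ge e(\bar m^\pi_{i,a+3})-\eta_i .
\end{aligned}$$
In each line, the cell on the left ends by the time the cell on the right begins. Adding the lines gives $g_{a-2}+\dots+g_{a+2}\ge\Lambda^9/(3\ell_i)$ at level $i$. One of these five terms is at least $2\Lambda^8/\ell_i$.

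Start at that index. As long as the current index is not a peak, move by at most two positions to an index where $g$ is more than four times larger. Since $g\le D^2+2\eta_i$ and $D^2\le2^J/T$, there are at most $J$ moves. We reach a peak within $\Lambda$ of $a$.

By the induction hypothesis, the parent of this peak is within $3\Lambda$ of a flagged index, and so was selected. The peak is therefore examined and flagged. This completes the induction, and the case $i=j$ shows that $I_{j,k}$ is selected. Proposition 4 follows. ∎

## Appendix C: Structural results

*Proof of Lemma 2.* Put $v_u=m_u-c$, so that
$$e(c)-e(m_u)=|v_u|^2+2\langle v_u,X-m_u\rangle .$$
All integrals below are over cell $k$. We write $\int\langle v_u,X-m_u\rangle\,du=U-U'$, where $U$ is a martingale in the observation filtration and $U'$ is a martingale in that filtration enlarged by $X$.

In the Gaussian model, take
$$U=\int\langle v_u,dY_u-m_u\,du\rangle,\qquad U'=\int\langle v_u,dB_u\rangle .$$
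In the erasure model, using left limits in the integrands, take
$$U=\sum_i\int v_{u,i}(X_i-m_{u,i})\,dN^i_u,\qquad U'=\sum_i\int v_{u,i}(X_i-m_{u,i})\,(dN^i_u-du).$$
Each of these has jumps of size at most one, and predictable quadratic variation at most $\int|v_u|^2du=\ell\Theta_k(c)$. Fact 1 gives $|U-U'|\le\ell\Theta_k(c)/4+16\Lambda$ with the required probability. Hence
$$\tfrac12\Theta_k(c)-\eta\le e(c)-\frac1\ell\int e(m_u)\,du\le\tfrac32\Theta_k(c)+\eta .$$
Finally, $\frac1\ell\int e(m_u)\,du-e(\bar m_k)=\Theta_k(\bar m_k)$, which lies in $[0,\Theta_k(c)]$. ∎

*Proof of Lemma 3.* Put $z=X-c$, $r=z^\top Az$ and $h=\ell/\Lambda$. There is nothing to prove when $rh<400$.

Split cell $k$ into $\Lambda$ pieces of length $h$. Each piece provides an observable vector $z+\zeta$ such that, given $X$ and $\mathcal F_{k\ell}$, the errors $\zeta$ are independent, centered, and have covariance at most $I/h$. In the Gaussian model, divide the increment of $Y$ by $h$ and subtract $c$. In the erasure model, multiply $z_i/h$ by the number of rings of clock $i$ in the piece.

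For each piece, let $c'$ be the projection of $c+A(z+\zeta)$ onto $K$. Since $0\preceq A\preceq I$,
$$e(c')\le|(I-A)z-A\zeta|^2\le e(c)-r+2|\langle A(I-A)z,\zeta\rangle|+|A\zeta|^2 .$$
When $rh\ge400$, the last two terms have conditional expectation at most $2\sqrt{r/h}+1/h\le r/8$. So, except with probability $4^{-\Lambda}$, some piece has $e(c')\le e(c)-r/2$.

Apply Lemma 2 on cell $k+1$, to $c$ and to all $\Lambda$ points $c'$. For the successful piece,
$$r/2\le e(c)-e(c')\le e(c)-e(\bar m_{k+1})+\eta\le\tfrac52\Theta_{k+1}(c)+2\eta .\qquad∎$$

*Proof of Proposition 3.* Condition on $\mathcal F_t$, assume $\Sigma_t\ne0$, and put $A=\Sigma_t/\|\Sigma_t\|_F$. For independent $X,X'\sim\pi_t$, let $\Gamma=(X-X')^\top A(X-X')$. Then
$$\mathbb E\Gamma=2\|\Sigma_t\|_F,\qquad \Gamma\le D^2\le1/\ell_J .$$

Suppose $t\in I_{j,k}$ with $k\ge1$. The point $c=\bar m_{j,k-1}$ is $\mathcal F_t$-measurable. Apply Lemma 3 at the start of cell $k+1$. Outside an event of probability $\delta=(4\Lambda+5)e^{-\Lambda}$, the inequality $(X-c)^\top A(X-c)\ge9H/\ell_j$ implies that $I_{j,k}$ is $H$-loud. Since $X'$ has the same law as $X$, the triangle inequality for the seminorm defined by $A$ gives
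$$\Pr(\Gamma\ge36H/\ell_j)\le2p_j(t)+2\delta .$$
This also holds when $k=0$, as then $p_j(t)=1$. Integrating the tail over dyadic ranges,
$$\mathbb E\Gamma\le\frac{36H}{\ell_{j_0}}+72H\sum_{j=j_0}^J\frac{p_j(t)+\delta}{\ell_j}.$$
The proposition follows because $\delta\sum_j\ell_j^{-1}\le\delta2^{J+1}/T\le1/\ell_{j_0}$. ∎

## Appendix D: Lower bound

*Proof of Theorem 4.* Let $P$ be uniform on $\{0,1\}^d$. For $a\in\{\pm1\}^d$, let $Q_a$ be the product distribution whose $i$th bit has odds $e^{\alpha a_i}$, where $\alpha=C\epsilon/\sqrt d\le1$. These distributions are $\frac14$-marginally bounded.

The standard binomial estimate gives $d_{\rm TV}(P,Q_a)=\Omega(\min\{1,\alpha\sqrt d\})$. The same holds after smoothing with $\sigma\le1$, since rounding then shrinks each bias by only a constant factor. So the pair is $\epsilon$-far for large $C$ and small $\epsilon$.

Under either oracle, the returned bits are independent. Each bit that is not fixed by the query equals one with probability $r(\alpha a_i)$, where $r(x)=(1+e^{-h-x})^{-1}$ and $h$ is determined by the query. Put $r_\pm=r(\pm\alpha)$. The ratios $r_+/r_-$ and $(1-r_-)/(1-r_+)$ lie in $[1,e^{2\alpha}]$. Therefore, for $w\in\{\pm1\}$,
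$$\frac{r_++r_-}2+w\,\frac{r_+-r_-}{2\tanh\alpha}\in[0,1].$$
Outputting one with this probability simulates the bit exactly if $w$ is a fresh sign with mean $a_i\tanh\alpha$. Thus $q$ adaptive queries to $Q_a$ can be simulated from a $q\times d$ array of such signs.

For uniform $a$, the $\chi^2$-divergence of this array from an array of unbiased signs is
$$\mathbb E_{a,a'}\prod_i(1+a_ia_i'\tanh^2\alpha)^q-1\le e^{q^2\alpha^4d/2}-1 .$$
With unbiased signs, the simulation uses the probability $(r_++r_-)/2$, whereas the oracle for $P$ uses $r(0)$. Since $|r''|\le r(1-r)$, these two Bernoulli laws have $\chi^2$-divergence at most $\alpha^4$. The chain rule then bounds the KL divergence between the two transcripts by $qd\alpha^4$.

If $q$ is at most a small constant times $1/(\alpha^2\sqrt d)$, both divergences are small. The transcripts for $Q=P$ and for a random $Q=Q_a$ are then at total variation distance less than $1/3$. Hence $q=\Omega(\sqrt d/\epsilon^2)$. ∎
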